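# Sample Complexity of Data-Driven Stochastic LQR with a Singular State Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Linear Quadratic Regulator for a system with multiplicative noise whose covariance is estimated from $N$ samples. For a positive definite state weight, the suboptimality is known to decay as $1/N$. We ask what happens when $k$ state directions are not penalized, and prove that the optimal worst-case rate is $N^{-2^{-k}}$. Each such direction can halve the exponent, and a fixed accuracy can require a number of samples doubly exponential in $k$. The rate is attained, with explicit polynomial constants, by adding a multiple of the identity of order $1/N$ to the state weight. Under a standard condition on the mean dynamics, we also show that each individual problem either admits the rate $1/N$ or has an optimal local rate $N^{-\gamma}$ with $\gamma\le 1/2$ rational.

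## I. INTRODUCTION

The Linear Quadratic Regulator (LQR) is the standard benchmark for measuring how much data control design requires. A recurring finding is that the loss in performance is quadratic in the estimation error, so that it decays as $1/N$ [4], [5].

Coppens and Patrinos [1] established this rate for systems with multiplicative noise of unknown covariance. It was later extended [3] to a distributionally robust design that builds on [2]. These guarantees take the state weight $Q$ to be positive definite, and their constants involve the inverse Lyapunov operator of the optimal closed loop. A footnote in [1] observes that definiteness can be relaxed. This is true of the control problem, and we ask whether it is true of the rate. Singular weights are common: output regulation has $Q=C^\top C$, and minimum-energy stabilization has $Q=0$.

Our main result is that the optimal worst-case rate is $N^{-2^{-k}}$, where $k=\dim\ker Q$. The upper bound has two components. The first is a Riccati perturbation bound that needs no stability margin of the optimal closed loop. The second states that a relative covariance error $\alpha$ need cost no more than adding $\mathcal O(\alpha^2)I$ to $Q$. The lower bound holds for every learning method, on a system with one scalar noise and entries in $\{0,1\}$.

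We know of no earlier sample complexity analysis of this regime. For additive noise, [6] treats singular input weights with $Q\succ0$, while [7] allows a general $Q$ but assumes a stabilizing Riccati solution. The exponential lower bounds of [8] come from poor controllability, whereas our hard system has a known stabilizer of small cost. Exponents of the form $2^{-d}$ are familiar from Sturm's error bound for linear matrix inequalities [9] and from monotone polynomial systems [10], [11]. Our example realizes their chain of square roots in a Riccati equation. The constants in [9] depend on the instance, so a separate argument is needed for a bound that is uniform in the covariance. Enlarging the state weight to gain robustness goes back at least to guaranteed cost control [12].

Section II formulates the problem, and Section III states the results. Section IV collects tools for comparing covariances. Sections V and VI prove the two components of the upper bound. Section VII proves the lower bounds, and Section VIII concludes.

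### A. Notation

We write $\mathbb S^n$ for the symmetric matrices, $\preceq$ for their semidefinite order, $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. We set $|x|_P^2=x^\top Px$ and $Q_\lambda=Q+\lambda I$. A linear map $\mathcal F$ on $\mathbb S^n$ is *positive* if it preserves positive semidefiniteness. Its spectral radius is $\rho(\mathcal F)$, and $\mathcal F^*$ is its adjoint for the trace inner product.

## II. PROBLEM STATEMENT

### A. LQR with a semidefinite state weight

As in [1], the dynamics are
$$x_{t+1}=A(w_t)x_t+B(w_t)u_t, \tag{1}$$
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, $A(w)=A_0+\sum_{i=1}^{n_w}w^{(i)}A_i$ and $B(w)=B_0+\sum_{i=1}^{n_w}w^{(i)}B_i$. The matrices are known. The $w_t$ are i.i.d. with zero mean and unknown covariance $\Sigma$. The cost is $\sum_{t\ge0}\mathbb E(|x_t|_Q^2+|u_t|_R^2)$, where $Q\succeq0$ and $R\succ0$.

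For a gain $K$, define
$$\Phi_K=A(w)+B(w)K,\qquad \mathcal F_K(X)=\mathbb E[\Phi_K^\top X\Phi_K],\qquad \mathcal L_K(X)=X-\mathcal F_K(X).$$
We say that $K$ *stabilizes* $\Sigma$ if the closed loop is mean square stable, that is, if $\rho(\mathcal F_K)<1$. Equivalently, $\mathcal L_K(X)\succ0$ for some $X\succ0$. In that case $\mathcal L_K^{-1}=\sum_t\mathcal F_K^t$ is positive, and the cost matrix of $K$ is
$$P_K(\Sigma,Q)=\mathcal L_K^{-1}(Q+K^\top RK).$$
Decreasing $\Sigma$ preserves stability and does not increase this matrix. We call $\Sigma$ *stabilizable* if some gain stabilizes it.

**Proposition 1 (LQR synthesis, [2, Prop. 3]).** *If $\Sigma$ is stabilizable and $Q\succ0$, there are a matrix $P=P(\Sigma,Q)\succ0$ and a stabilizing gain $K$ such that*
$$\mathcal L_K(P)=Q+K^\top RK,\qquad RK+\mathbb E[B(w)^\top P\Phi_K]=0. \tag{2}$$

Let $H=R+\mathbb E[B(w)^\top PB(w)]$. For every gain $L$ and all $x,u$, equation (2) gives
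$$P=Q+L^\top RK+\mathbb E[\Phi_L^\top P\Phi_K], \tag{3}$$
$$|x|_Q^2+|u|_R^2+\mathbb E|A(w)x+B(w)u|_P^2=|x|_P^2+|u-Kx|_H^2. \tag{4}$$
Summing (4) along trajectories shows that $K$ is optimal.

For $Q\succeq0$, let $P(\Sigma,Q)$ be the decreasing limit of $P(\Sigma,Q_\eta)$ as $\eta\downarrow0$. This is the maximal Riccati solution [13], and $x_0^\top P(\Sigma,Q)x_0$ is the infimum of the cost over stabilizing gains. Splitting off the cost due to $\mu I$ gives, for $\mu>0$ and every stabilizing $L$,
$$P(\Sigma,Q)+\mu I\preceq P(\Sigma,Q_\mu)\preceq P_L(\Sigma,Q)+\mu\,\mathcal L_L^{-1}(I). \tag{5}$$
The optimal gains for $Q_\eta$ converge to a gain $K^\star$, and (2)–(4) persist in the limit. However, only $\rho(\mathcal F_{K^\star})\le1$ is guaranteed.

### B. Learning from samples

A *learner* is a possibly randomized map from $N$ independent samples of $w$ to a gain $\hat K$. The suboptimality of a stabilizing gain is
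$$\Delta_\Sigma(K)=\|P_K(\Sigma,Q)-P(\Sigma,Q)\|,$$
its largest excess cost over unit initial states. For other gains we set $\Delta_\Sigma(K)=\infty$. The upper bounds use the error model of [1].

**Assumption 1.** The estimate $\hat\Sigma$ satisfies $(1-\alpha)\Sigma\preceq\hat\Sigma\preceq(1+\alpha)\Sigma$ for a known $\alpha\in(0,1)$.

Suppose that $\Sigma\succ0$ and $\Sigma^{-1/2}w$ is sub-Gaussian with parameter $\sigma\ge1$. By [1, Sec. IV-A], the sample covariance satisfies Assumption 1 with probability at least $1-\beta$ for
$$\alpha=c_0\sigma^2\sqrt{(n_w+\log(2/\beta))/N}, \tag{6}$$
provided this number is below one. Here $c_0$ is an absolute constant. A hat on $\mathbb E$, $\mathcal F$ or $\mathcal L$ indicates zero-mean i.i.d. noise with covariance $\hat\Sigma$.

## III. MAIN RESULT

Fix $k\le n_x$ and $q>0$ such that $Q$ has at most $k$ eigenvalues below $q$, counted with multiplicity. The choice $k=\dim\ker Q$ is always possible. Larger values of $k$ are useful when $Q$ is ill-conditioned. Table I lists the constants, none of which involves the stability margin of $K^\star$.

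**Table I. Constants used in the bounds**

| Symbol | Definition |
|---|---|
| $\kappa$, $\hat\kappa$ | $\lVert P(\Sigma,Q+2I)\rVert$, $\lVert P(\hat\Sigma,Q+2I)\rVert$ (both at least 2) |
| $\mu_R$ | smallest eigenvalue of $R$ |
| $M$ | $1+2\lVert\mathbb E[A(w)^\top A(w)]\rVert+2\kappa\lVert\mathbb E[B(w)^\top B(w)]\rVert/\mu_R$ |
| $\Gamma$ | $9(k+1)\,(1+(k+1)\kappa/q)\,\kappa^2M^2$ |

**Theorem 1 (Riccati perturbation).** *If $\Sigma$ is stabilizable and $0<\lambda\le1/2$, then*
$$\|P(\Sigma,Q+\lambda I)-P(\Sigma,Q)\|\le\Gamma\left(\frac{\lambda}{4\kappa^2}\right)^{2^{-k}}.$$

*Proof.* Given in Section V.

**Theorem 2 (Suboptimality).** *Let Assumption 1 hold, let $\hat\Sigma$ be stabilizable, and let $25\hat\kappa^2\alpha^2\le\lambda\le1$. Then the optimal gain $\hat K$ for $(\hat\Sigma,Q+\lambda I)$ stabilizes $\Sigma$, and*
$$P_{\hat K}(\Sigma,Q)\preceq P(\Sigma,Q+\lambda I).$$

*Proof.* Given in Section VI.

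For the converse, let $Z$ be the shift on $\mathbb R^k$, with $Ze_1=0$ and $Ze_i=e_{i-1}$. Consider
$$x_{t+1}=Zx_t+w_t(x_t+u_t),\qquad w_t\sim\mathcal N(0,s),\qquad Q=0,\quad R=I. \tag{7}$$

**Theorem 3 (Lower bound).** *For all $k,N\ge1$ and every learner, there is a variance $s\in[1,2]$ for which system (7) satisfies*
$$\mathbb P\left[\Delta_s(\hat K)\ge\tfrac1{80}N^{-2^{-k}}\right]\ge\tfrac25 .$$

*Proof.* Given in Section VII-A.

The first two theorems combine into a matching upper bound.

**Corollary 1 (Optimal rate).** *Let $\Sigma$ be stabilizable and let Assumption 1 hold with $\alpha\le1/(15\kappa)$. Then the gain of Theorem 2 with $\lambda=25\hat\kappa^2\alpha^2$ exists, and*
$$\Delta_\Sigma(\hat K)\le\Gamma\,(25\alpha^2)^{2^{-k}}.$$
*With $\alpha$ as in (6), this is $\mathcal O(N^{-2^{-k}})$. If $K^\star$ is stabilizing, the same gain also satisfies*
$$\Delta_\Sigma(\hat K)\le100\kappa^2\alpha^2\|\mathcal L_{K^\star}^{-1}(I)\|=\mathcal O(1/N).$$

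*Proof.* Let $S=P(\Sigma,Q+2I)$ have optimal gain $K_S$, and put $C=\mathcal L_{K_S}(S)\succeq2I$. Since $\mathcal F_{K_S}(S)\preceq S$, we have $\hat{\mathcal L}_{K_S}(S)\succeq C-\alpha S\succeq C/2$. Thus $K_S$ stabilizes $\hat\Sigma$, with cost matrix $\hat{\mathcal L}_{K_S}^{-1}(C)\preceq2S$.

Hence $\hat\kappa\le2\kappa$ and $\lambda\le100\kappa^2\alpha^2\le1/2$. Theorems 1 and 2 give the first bound. Theorem 2 and (5), with $L=K^\star$, give the second. ∎

In (7), the gain $-I$ stabilizes every variance and shows that $\kappa\le3k$. So $\Gamma$ is polynomial in $k$, uniformly for $s\in[1,2]$. Nevertheless, suboptimality below $1/160$ with probability $3/4$ requires more than $2^{2^k}$ samples.

The added weight cannot simply be omitted. For (7) with $s=1$, the sample variance is below one with probability at least $1/2$. The empirical controller of [1] is then $K=0$, which does not stabilize the true system.

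Our last result gives the exact rate of an individual problem when $K^\star$ is not stabilizing. Let $\mathcal U_N=\{\Sigma':\Sigma\preceq\Sigma'\preceq(1+N^{-1/2})\Sigma\}$.

**Theorem 4 (Local rates).** *Let the noise be Gaussian and let $\Sigma\succ0$ be stabilizable. Assume that $A_0$ has no complex eigenvector in $\ker Q$ with an eigenvalue of modulus one. If $K^\star$ is not stabilizing, there is a rational $\gamma\in[2^{-k},1/2]$ with the following properties.*

*(i) For each $\beta\in(0,1)$, a learner that does not know $\Sigma$ achieves $\Delta_{\Sigma'}(\hat K)=\mathcal O(N^{-\gamma})$ with probability at least $1-\beta$, uniformly over the true covariance $\Sigma'\in\mathcal U_N$.*

*(ii) For some $c>0$ and all large $N$, every learner has $\Delta_{\Sigma'}(\hat K)\ge cN^{-\gamma}$ with probability at least $2/5$ at some $\Sigma'\in\mathcal U_N$.*

*Proof.* Given in Section VII-B.

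Under these assumptions, no problem has an optimal exponent strictly between $1/2$ and $1$. The condition on $A_0$ holds whenever the mean dynamics are detectable, as they are in (7).

## IV. PRELIMINARY RESULTS

### A. Changing the covariance

Write $a_t=(1+\alpha)^t-1$.

**Lemma 1.** *(i) Let $f,g$ be vector-valued functions of $(w_0,\dots,w_{t-1})$ that are affine in each $w_j$. Under Assumption 1,*
$$|\hat{\mathbb E}f^\top g-\mathbb Ef^\top g|\le a_t\,(\mathbb E|f|^2\,\mathbb E|g|^2)^{1/2}.$$

*(ii) Fix a gain $K$, a matrix $C\succeq0$ and a square integrable initial state independent of the noise. Let $\phi(s)=\sum_t\mathbb E|x_t|_C^2$ for the closed loop with covariance $s\Sigma$. If $s\ge1$ and $K$ stabilizes $s^2\Sigma$, then $\phi(s)^2\le\phi(1)\phi(s^2)$.*

*Proof.* (i) Let $\Sigma_0=\operatorname{diag}(1,\Sigma)$ and $\hat\Sigma_0=\operatorname{diag}(1,\hat\Sigma)$. As a bilinear form in the coefficients of $f$ and $g$, the expectation $\mathbb Ef^\top g$ has matrix $\Sigma_0^{\otimes t}\otimes I$. Kronecker products of positive semidefinite matrices preserve order, so
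$$(1-\alpha)^t\Sigma_0^{\otimes t}\preceq\hat\Sigma_0^{\otimes t}\preceq(1+\alpha)^t\Sigma_0^{\otimes t}.$$
Since $1-(1-\alpha)^t\le a_t$, the difference $\hat\Sigma_0^{\otimes t}-\Sigma_0^{\otimes t}$ lies between $\pm a_t\Sigma_0^{\otimes t}$. The claim follows.

(ii) Because the noise has zero mean, the closed-loop operator is a positive map plus $s$ times another positive map. Thus $\phi$ is a power series in $s$ with nonnegative coefficients. Apply the Cauchy–Schwarz inequality. ∎

### B. Indistinguishable covariances

The next lemma is Le Cam's two-point argument [14].

**Lemma 2.** *Let $\Sigma\succ0$ and $0<a\le1/(4\sqrt{Nn_w})$. Suppose that no gain has suboptimality below $r$ for both $\Sigma$ and $(1+a)\Sigma$. Then, under Gaussian noise, every learner has suboptimality at least $r$ with probability at least $2/5$ for one of these covariances.*

*Proof.* The Kullback–Leibler divergence between the sample laws is $\frac12Nn_w(a-\log(1+a))\le1/64$. By Pinsker's inequality their total variation distance is below $1/10$. The two success events are disjoint, so their probabilities sum to less than $11/10$. ∎

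## V. RICCATI PERTURBATION

The analysis in [1] inverts the closed-loop Lyapunov operator, which may now be singular. We instead use stabilizability to obtain a quadratic matrix inequality, and then solve that inequality one direction at a time. Throughout this section, $S=P(\Sigma,Q+2I)$ and $K_S$ is its optimal gain.

**Lemma 3.** *Let $Q\succ0$, let $P,K$ be as in Proposition 1, and let $D=P(\Sigma,Q_\lambda)-P$ with $0<\lambda\le1/2$. There is a matrix $G\succeq\kappa^{-2}D$ such that*
$$\mathcal L_K(G)+G^2\preceq2\lambda\kappa^{-2}I.$$

*Proof.* Put $\bar S=S-P$. By (5), $0\prec D\prec\bar S\preceq\kappa I$. Define $\tilde D=(D^{-1}-\bar S^{-1})^{-1}\succeq D$. Then $D$ is the parallel sum [15] of $\tilde D$ and $\bar S$, so
$$|x+z|_D^2\le|x|_{\tilde D}^2+|z|_{\bar S}^2, \tag{8}$$
with equality when $\bar Sz=\tilde Dx$.

Subtract (4) for $Q$ from (4) for $Q_\lambda$, and from (4) for $Q+2I$. For all $y,u,z$ this gives
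$$|y|_D^2\le\lambda|y|^2+|u-Ky|_H^2+\mathbb E|A(w)y+B(w)u|_D^2,$$
$$|z|_{\bar S}^2=2|z|^2+|(K_S-K)z|_H^2+\mathbb E|\Phi_{K_S}z|_{\bar S}^2.$$
Given $x$, choose $z=\bar S^{-1}\tilde Dx$, $y=x+z$ and $u=Kx+K_Sz$. Then $u-Ky=(K_S-K)z$, and the next state is $\Phi_Kx+\Phi_{K_S}z$.

In the first relation, apply (8) with equality on the left and as an inequality inside the expectation. Subtracting the second relation leaves
$$x^\top\mathcal L_K(\tilde D)x\le\lambda|x+z|^2-2|z|^2\le2\lambda|x|^2-|z|^2.$$
Since $|z|\ge|\tilde Dx|/\kappa$, the matrix $G=\kappa^{-2}\tilde D$ has the required properties. ∎

The next lemma can be viewed as a quantitative form of the facial reduction used in [9].

**Lemma 4.** *Let $\mathcal F$ be a positive map on $\mathbb S^n$ with $\rho(\mathcal F)<1$ and $\|\mathcal F(I)\|\le M$, where $M\ge1$. Let $\mathcal L=\mathrm{id}-\mathcal F$, and suppose that $\|\mathcal L^{-1}(\Pi)\|\le\tau$ for an orthogonal projection $\Pi$ of rank $n-k$. If $G\succeq0$ and $\mathcal L(G)+G^2\preceq\epsilon I$ with $0<\epsilon\le1$, then*
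$$\|G\|\le(1+(k+1)\tau)\,b\,(\epsilon/b)^{2^{-k}},\qquad b=9(k+1)M^2.$$

*Proof.* Let $g=\|G\|$ and choose a unit vector $v$ with $Gv=gv$. The hypothesis gives $g+g^2\le Mg+1$, so $g\le M$.

Put $X=\sum_t(\mathcal F^*)^t(vv^\top)$, so that $\mathcal F^*(X)=X-vv^\top$. Diagonalize $X=\sum_i\xi_iv_iv_i^\top$ with orthonormal $v_i$ and $\xi_1\ge\dots\ge\xi_n\ge0$. For $1\le j\le n+1$, define
$$\Pi_j=\sum_{i\ge j}v_iv_i^\top,\quad X_j=\Pi_jX\Pi_j,\quad G_j=\Pi_jG\Pi_j,\quad \epsilon_j=\epsilon+M\|G-G_j\|.$$
Because $0\preceq X_j\preceq X$ and $\mathcal F^*$ is positive,
$$\operatorname{tr}(G_j\mathcal F^*(X_j))\le\operatorname{tr}(G_j(X-vv^\top))=\operatorname{tr}(GX_j)-v^\top G_jv,$$
$$\operatorname{tr}((G-G_j)\mathcal F^*(X_j))\le M\|G-G_j\|\operatorname{tr}X_j.$$
Taking the inner product of the hypothesis with $X_j$ therefore yields
$$v^\top G_jv+\operatorname{tr}(G^2X_j)\le\epsilon_j\operatorname{tr}X_j. \tag{9}$$

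The sum of the $n-k$ smallest eigenvalues of $X$ is at most $\operatorname{tr}(\Pi X)$. Hence
$$\operatorname{tr}X_{k+1}\le v^\top\mathcal L^{-1}(\Pi)v\le\tau.$$
Let $\ell\le k+1$ be the first index with $\operatorname{tr}X_\ell\le(k+1)\tau$.

Consider $1\le j<\ell$, which requires $k\ge1$. Then $(k+1)\tau<\operatorname{tr}X_j\le k\xi_j+\tau$. Thus $\xi_j>\tau$ and $\operatorname{tr}X_j\le(k+1)\xi_j$. Since $\operatorname{tr}(G^2X_j)\ge\xi_j|Gv_j|^2$, inequality (9) gives
$$|Gv_j|^2\le(k+1)\epsilon_j.$$
We also have $\|G_j-G_{j+1}\|\le2|Gv_j|$ and $\epsilon_j\le1+Mg\le b/9$. Consequently
$$\epsilon_{j+1}\le\epsilon_j+2M\sqrt{(k+1)\epsilon_j}\le\sqrt{b\,\epsilon_j}.$$

Starting from $\epsilon_1=\epsilon\le b$, at most $k$ such steps give $\epsilon_\ell\le b(\epsilon/b)^{2^{-k}}$. Finally, (9) at $j=\ell$ shows that
$$g\le\|G-G_\ell\|+v^\top G_\ell v\le(1+(k+1)\tau)\epsilon_\ell.\qquad∎$$

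**Proof of Theorem 1.** First let $Q\succ0$, with optimal pair $P,K$. From $K^\top RK\preceq P\preceq\kappa I$ we obtain $\|K\|^2\le\kappa/\mu_R$, and hence $\|\mathcal F_K(I)\|\le M$. Let $\Pi$ project onto the $n_x-k$ leading eigenvectors of $Q$. Then $q\Pi\preceq Q$, so $\mathcal L_K^{-1}(\Pi)\preceq P/q$.

Apply Lemma 4 to the matrix $G$ of Lemma 3, with $\tau=\kappa/q$ and $\epsilon=2\lambda/\kappa^2$. Since $\|D\|\le\kappa^2\|G\|$ and $\epsilon/b\le\lambda/(4\kappa^2)$, the bound follows.

For singular $Q$, apply this result to $Q_\eta$ and let $\eta\downarrow0$. Both sides converge by (5) and the definition of $P(\Sigma,Q)$. ∎

## VI. SUBOPTIMALITY

We show that the loss caused by the covariance error is at most $\lambda\sum_t\mathbb E|x_t|^2$. This is exactly the amount recovered when the added weight is removed from the cost. The first component is a Lyapunov function with an extra quadratic decrease.

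**Lemma 5.** *Let $0<\lambda\le1$ and let $P,K$ be optimal for $(\Sigma,Q_\lambda)$. There is a matrix $U$ with $P\preceq U\preceq2P$ and*
$$\mathcal L_K(U)\succeq Q_\lambda+K^\top RK+\kappa^{-2}P^2.$$

*Proof.* With $S,K_S$ as in Section V, take $U=2P-PS^{-1}P$. The bounds on $U$ follow from $0\prec P\preceq S$. Given $x$, put $z=S^{-1}Px$ and expand
$$0\le|x-z|_{Q_\lambda}^2+|Kx-K_Sz|_R^2+\mathbb E|S^{-1}P\Phi_Kx-\Phi_{K_S}z|_S^2.$$
The terms quadratic in $x$ sum to $x^\top[\mathcal L_K(P)+\mathcal F_K(PS^{-1}P)]x$. By (3), the cross terms sum to $-2z^\top Px$. The terms quadratic in $z$ sum to $|z|_S^2-(2-\lambda)|z|^2$.

Since $z^\top Px=|z|_S^2=x^\top PS^{-1}Px$, we obtain
$$x^\top\mathcal L_K(P-PS^{-1}P)x\ge|z|^2\ge\kappa^{-2}|Px|^2.$$
Now add $\mathcal L_K(P)=Q_\lambda+K^\top RK$. ∎

For the rest of the section, assume the hypotheses of Theorem 2 and write $\hat P=P(\hat\Sigma,Q_\lambda)$. Note that $\alpha\le1/10$. Fix $x_0$ and let $x_t$ be the trajectory under $\hat K$. With expectations under the true covariance, define
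$$y_t=(Q_\lambda^{1/2}x_t,\ R^{1/2}\hat Kx_t),\qquad c_t=\mathbb E|y_t|^2,\qquad m_t=\mathbb E|x_t|^2,\qquad m=\sum_tm_t.$$

**Lemma 6.** *The gain $\hat K$ stabilizes $\Sigma$, the sequence $(1+\alpha)^{2t}m_t$ decays geometrically, and*
$$W:=\sum_ta_t^2c_t\le\lambda m.$$

*Proof.* Take $U$ from Lemma 5 applied to $\hat\Sigma$, and set $V_t=\mathbb E|x_t|_U^2$. We have $(1-\alpha)\mathcal F_{\hat K}(U)\preceq\hat{\mathcal F}_{\hat K}(U)$. Also, for every $\theta\ge0$,
$$\hat\kappa^{-2}\hat P^2+\hat\kappa^2\theta^2I\succeq2\theta\hat P\succeq\theta U.$$
Lemma 5 therefore gives
$$c_t\le(1-\theta)V_t-(1-\alpha)V_{t+1}+\hat\kappa^2\theta^2m_t. \tag{10}$$

First choose $\theta=5\alpha$. Since $c_t\ge\lambda m_t\ge\hat\kappa^2\theta^2m_t$,
$$V_{t+1}\le\frac{1-5\alpha}{1-\alpha}V_t\le(1-4\alpha)V_t.$$
As $U\succ0$ and $(1+\alpha)^2(1-4\alpha)<1$, this proves the first two claims and shows that $W<\infty$.

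Next, for $t\ge1$ choose $\theta_t=1-(1-\alpha)a_{t-1}^2/a_t^2\ge0$. Multiply (10) by $a_t^2$ and sum over $t$. The terms containing $V$ telescope and $a_0=0$, so
$$W\le\hat\kappa^2\sum_{t\ge1}a_t^2\theta_t^2m_t.$$
Moreover, $a_t\theta_t\le2(a_t-a_{t-1})+\alpha a_t\le\alpha(2+3a_t)$. Minkowski's inequality and $m_t\le c_t/\lambda$ now give
$$\sqrt W\le\hat\kappa\alpha\left(2\sqrt m+3\sqrt{W/\lambda}\right)\le\tfrac25\sqrt{\lambda m}+\tfrac35\sqrt W.\qquad∎$$

**Proof of Theorem 2.** By Lemma 6, $\Sigma$ is stabilizable. Let $P,K$ be optimal for $(\Sigma,Q_\lambda)$. Define $x_t',y_t'$ like $x_t,y_t$, using $K$ with the same initial state and noise.

Summing (3) along these trajectories gives
$$\sum_t\mathbb Ey_t^\top y_t'=|x_0|_P^2=\sum_t\mathbb E|y_t'|^2.$$
Hence the excess cost $d=\sum_tc_t-|x_0|_P^2$ satisfies
$$d=\sum_t\mathbb E|y_t-y_t'|^2=\sum_t\mathbb E(y_t-y_t')^\top y_t. \tag{11}$$

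Now apply (3) to the estimated problem, once with $L=\hat K$ and once with $L=K$. Subtracting the results yields
$$\sum_{t<T}\hat{\mathbb E}(y_t-y_t')^\top y_t=-\hat{\mathbb E}(x_T-x_T')^\top\hat Px_T.$$
The trajectories are affine in each noise vector. By Lemma 1(i), the right side is at most
$$(1+\alpha)^T\|\hat P\|\,(m_T\,\mathbb E|x_T-x_T'|^2)^{1/2}$$
in absolute value. This tends to zero by Lemma 6 and the stability of $K$.

Subtract this vanishing sum from (11) and use Lemma 1(i) again:
$$d\le\sum_ta_t\,(c_t\,\mathbb E|y_t-y_t'|^2)^{1/2}\le\sqrt{Wd}.$$
Thus $d\le W\le\lambda m$, and
$$x_0^\top P_{\hat K}(\Sigma,Q)x_0=\sum_tc_t-\lambda m=|x_0|_P^2+d-\lambda m\le|x_0|_P^2.\qquad∎$$

## VII. LOWER BOUNDS

By Lemma 1(ii), the cost of a fixed gain is log-convex in the logarithm of the noise level. The optimal cost need not be. Where it is not, a single gain cannot be nearly optimal at two neighbouring noise levels.

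### A. The worst case

**Lemma 7.** *For system (7), let $p(s)=e_k^\top P(s,0)e_k$. If $a\ge0$ and $\delta=a^{2^{1-k}}\le1/4$, then*
$$\delta\le(1+a)\,p(1+a)\le3\delta.$$

*Proof.* Let $s=1+a$ and first use the weight $\eta I$ with $\eta>0$. Equations (2) become
$$K=-sP(I+sP)^{-1},\qquad P=\eta I+Z^\top PZ+sP(I+sP)^{-1}.$$
They are solved by $P=s^{-1}\operatorname{diag}(z_1,\dots,z_k)$, where $z_0=0$ and $z_i$ is the positive root of
$$z_i(z_i-a)=(z_{i-1}+s\eta)(1+z_i).$$
The gain is stabilizing because $\mathcal L_K(P)\succ0$, and it is optimal by (4).

Letting $\eta\downarrow0$ gives $z_1=a$ and, for $i\ge2$,
$$\sqrt{z_{i-1}}\le z_i\le a+z_{i-1}+\sqrt{z_{i-1}}.$$
Put $\delta_i=a^{2^{1-i}}\le1/4$. Induction gives $\delta_i\le z_i\le3\delta_i$. For the upper bound, use $a\le\delta_{i-1}=\delta_i^2$ and $4\delta_i^2+\sqrt3\,\delta_i\le3\delta_i$. ∎

For $a=0$ and $\eta>0$, the same recursion gives $z_k\ge\eta^{2^{-k}}$. The exponent in Theorem 1 is therefore sharp.

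**Proof of Theorem 3.** Let $\delta=\frac14N^{-2^{-k}}$, $a=\delta^{2^{k-1}}\le1/(4\sqrt N)$ and $s=\sqrt{1+a}$. Since $s-1=a/(s+1)$, Lemma 7 gives
$$p(1)=0,\qquad p(s)\ge\frac{\delta}{s(s+1)}\ge\frac{2\delta}5,\qquad p(s^2)\le3\delta.$$
Suppose that a gain has suboptimality below $r=\delta/20$ at both variances $1$ and $s^2$. It then also stabilizes the variance $s$. Applying Lemma 1(ii) to its cost from $e_k$ yields
$$\tfrac{64}{400}\delta^2\le p(s)^2\le(p(1)+r)(p(s^2)+r)\le\tfrac{61}{400}\delta^2,$$
a contradiction. Lemma 2 completes the proof. ∎

The contradiction is strict, so for each $N$ it persists for $Q=\eta I$ with $\eta>0$ small enough. Thus, even for positive definite weights, no faster rate holds uniformly in the smallest eigenvalue of $Q$. Appending decoupled penalized states with zero dynamics extends Theorem 3 to every $n_x\ge k$.

### B. Individual problems

Assume the hypotheses of Theorem 4, and let $x_0$ have second moment $I$. For a gain $K$ that stabilizes $s\Sigma$, define
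$$J_K(s)=\operatorname{tr}P_K(s\Sigma,Q),\qquad \psi_K(s)=\sum_t\mathbb E|(K-K^\star)x_t|_R^2.$$
Here $x_t$ is the trajectory under $K$ with covariance $s\Sigma$, while $K^\star$ always refers to $\Sigma$. Let $J(s)=\inf_KJ_K(s)=\operatorname{tr}P(s\Sigma,Q)$. The Appendix proves the following estimate.

**Lemma 8.** *There is $c_1>0$ such that, for $1\le s\le2$ and every $K$ stabilizing $s\Sigma$,*
$$c_1(s-1)\le\psi_K(s)\le J_K(s)-J(1).$$

**Proof of Theorem 4.** A gain that stabilizes $\Sigma$ has finite, continuous cost near $s=1$. Since $J$ is nondecreasing, it is finite near $1$ and right-continuous there. Moreover, $J(s)$ is the infimum of $\operatorname{tr}X$ over all $X\succ0$ and $K$ satisfying $\mathcal L_K(X)\succ Q+K^\top RK$ at covariance $s\Sigma$. It is therefore semialgebraic.

A positive semialgebraic function of small $a>0$ is asymptotic to a positive multiple of a rational power of $a$ [16]. Together with Lemma 8, this gives
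$$J(1+a)-J(1)=(c_2+o(1))\,a^{2\gamma},\qquad c_2>0,\quad\gamma\in\mathbb Q\cap(0,\tfrac12]. \tag{12}$$

(i) Inflate the sample covariance, following the idea of [2], to $\bar\Sigma=\hat\Sigma/(1-\alpha)$ with $\alpha$ as in (6). With probability at least $1-\beta$,
$$\Sigma\preceq\Sigma'\preceq\bar\Sigma\preceq(1+a)\Sigma,\qquad a=\mathcal O(N^{-1/2}).$$
For large $N$ we can then choose $\hat K$ with $\Delta_{\bar\Sigma}(\hat K)\le1/N$. Monotonicity in the covariance gives
$$\Delta_{\Sigma'}(\hat K)\le J(1+a)-J(1)+1/N=\mathcal O(N^{-\gamma}).$$

(ii) Let $s=1+a$ with $a>0$ small. Suppose that $K$ has suboptimality at most $r/n_x$ for both $\Sigma$ and $s^2\Sigma$. Then $J_K\le J+r$ at $1$ and at $s^2$.

If $\gamma<1/2$, Lemma 1(ii) implies $2J(s)\le J_K(1)+J_K(s^2)$. By (12),
$$2r\ge2J(s)-J(1)-J(s^2)=(2-2^{2\gamma}+o(1))\,c_2a^{2\gamma}.$$
If $\gamma=1/2$, Lemmas 1(ii) and 8 imply
$$c_1^2a^2\le\psi_K(s)^2\le\psi_K(1)\psi_K(s^2)\le r(r+3c_2a).$$
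In both cases $r\ge c_3a^{2\gamma}$, with $c_3>0$ independent of $K$ and $a$. Choose $s^2=1+1/(4\sqrt{Nn_w})$ and apply Lemma 2.

Finally, the constants of Corollary 1 are bounded on $\mathcal U_N$ for large $N$. Comparing that corollary at $\beta=1/4$ with (ii) gives $\gamma\ge2^{-k}$. ∎

## VIII. CONCLUSIONS AND FUTURE WORKS

The uniform $1/N$ rate depends on the definiteness of the state weight. With $k$ unpenalized directions, the optimal worst-case rate is $N^{-2^{-k}}$. It is attained by solving two Riccati equations for the estimated covariance, one to select the added weight and one to compute the gain. The same design recovers the rate $1/N$ whenever $K^\star$ is stabilizing.

Our upper and lower bounds match in their exponent, but not in their constants. It also remains open to compute the local exponent $\gamma$ directly from the system matrices, and to treat a singular or indefinite input weight together with a singular state weight.

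## REFERENCES

[1] P. Coppens and P. Patrinos, "Sample complexity of data-driven stochastic LQR with multiplicative uncertainty," arXiv:2005.12167, 2020.

[2] P. Coppens, M. Schuurmans, and P. Patrinos, "Data-driven distributionally robust LQR with multiplicative noise," *L4DC*, 2020.

[3] P. Coppens and P. Patrinos, "Provably stable learning control of linear dynamics with multiplicative noise," *IEEE Trans. Autom. Control*, 2024.

[4] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

[5] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[6] L. Vignola, M. Zeilinger, and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

[7] N. Liu and C. Zhao, "Adaptive linear quadratic optimal control for discrete-time stochastic systems," arXiv:2611.15823, 2026.

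[8] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," *COLT*, 2022.

[9] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, 2000.

[10] J. Esparza, S. Kiefer, and M. Luttenberger, "Computing the least fixed point of positive polynomial systems," *SIAM J. Comput.*, 2010.

[11] A. Stewart, K. Etessami, and M. Yannakakis, "Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata," arXiv:1302.3741, 2013.

[12] S. S. L. Chang and T. K. C. Peng, "Adaptive guaranteed cost control of systems with uncertain parameters," *IEEE Trans. Autom. Control*, 1972.

[13] T. Damm, *Rational Matrix Equations in Stochastic Control*. Springer, 2004.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, 1969.

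[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[17] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

## APPENDIX

### A. Proof of Lemma 8

We use the Perron–Frobenius theorem for cones [17]: a positive map on $\mathbb S^n$ has a nonzero positive semidefinite eigenvector whose eigenvalue is the spectral radius.

*a) Upper bound.* Take (4) for $P=P(\Sigma,Q)$ and $K^\star$. Replacing the covariance by $s\Sigma$ can only increase its left side. Sum along the trajectory of $K$ and use $H\succeq R$ to obtain $J_K(s)\ge J(1)+\psi_K(s)$.

*b) Growth under $K^\star$.* Let $\mathcal T_s$ be the operator $\mathcal F_{K^\star}$ at covariance $s\Sigma$, and let $\rho_s=\rho(\mathcal T_s)$. Write $\mathcal T_s^*=\mathcal A+s\mathcal B$, where
$$\mathcal A(X)=(A_0+B_0K^\star)X(A_0+B_0K^\star)^\top$$
and $\mathcal B$ is positive.

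Since $K^\star$ is not stabilizing, $\rho_1=1$. Choose a nonzero $X\succeq0$ with $\mathcal T_1^*(X)=X$. By (2),
$$\operatorname{tr}((Q+K^{\star\top}RK^\star)X)=\operatorname{tr}(P(X-\mathcal T_1^*(X)))=0.$$
Thus $QX=0$ and $K^\star X=0$, which gives $A_0XA_0^\top=\mathcal A(X)\preceq X$. The range of $X$ is therefore an $A_0$-invariant subspace of $\ker Q\cap\ker K^\star$, on which $A_0$ has spectral radius at most one. By hypothesis this radius is strictly below one. Hence $\mathcal A^j(X)\preceq X/2$ for some $j\ge1$.

Every term of $(\mathcal A+s\mathcal B)^j$ other than $\mathcal A^j$ carries at least one factor $s\ge1$. Therefore
$$(\mathcal T_s^*)^j(X)\succeq\mathcal A^j(X)+s(X-\mathcal A^j(X))\succeq\left(1+\tfrac{s-1}2\right)X.$$
It follows that $\rho_s^j\ge1+(s-1)/2$. So $\rho_s-1\ge c(s-1)$ on $[1,2]$ for some $c>0$.

*c) Lower bound.* The case $s=1$ is trivial, so let $s>1$. Choose $Y\succeq0$ with $\|Y\|=1$ and $\mathcal T_s(Y)=\rho_sY$. Put $h_t=(\mathbb E|x_t|_Y^2)^{1/2}$ and $v_t=(K-K^\star)x_t$. Since $x_{t+1}=\Phi_{K^\star}x_t+B(w_t)v_t$, the triangle inequality gives
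$$\sqrt{\rho_s}\,h_t\le h_{t+1}+C\,(\mathbb E|v_t|_R^2)^{1/2},$$
with $C>0$ independent of $K$ and of $s\le2$. We have $h_0\ge1$ and $h_t\to0$. Iterating and applying the Cauchy–Schwarz inequality yields
$$1\le C\sum_{t\ge0}\rho_s^{-(t+1)/2}(\mathbb E|v_t|_R^2)^{1/2}\le C\left(\frac{\psi_K(s)}{\rho_s-1}\right)^{1/2}.$$
Hence $\psi_K(s)\ge cC^{-2}(s-1)$. ∎
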